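# Minimax Social Regret under Private Linear Constraints: A Sharp Square-Root Law in High Dimension with Bounded Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the network and the conditioning of private linear constraints limit the social regret in the setting of online distributed ADMM. There are $n$ agents on a fixed, known, connected undirected graph of diameter $D$. They choose points of the Euclidean unit ball against $L$-Lipschitz convex losses. Each agent also has a static Lipschitz convex cost, tied to the decision by a private linear constraint with condition measure at most $\zeta$. Regret is evaluated with the constraints enforced. Messages are long enough for $2n$ quantized vectors and subexponential in the dimension. In the worst case over dimensions, and as the horizon $T$ grows, the squared minimax regret divided by $T$ is within $6L^2D$ of $2L\zeta W$. Here $W$ is a graph invariant defined by a matrix version of Markov's polynomial inequality. This gives the order of the regret on every such graph, and its exact leading constant as $\zeta/L\to\infty$. The upper bound is attained with exact consensus and feasibility. The lower bound covers all randomized protocols with unlimited local computation. We compute $W$ exactly for complete graphs, stars, cubes and paths.

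## I. Introduction

Robot teams, sensor networks and computing clusters often have to agree on a decision whose local consequences only the individual members can evaluate. The alternating direction method of multipliers (ADMM) treats such problems by attaching local variables to the common one through linear constraints [2]. Its online versions allow part of the cost to be disclosed after each decision [3], [4]. Hosseini, Chapman and Mesbahi [1] carried this model to networks through the problem

$$
\min_{x,y_1,\dots,y_n}\ \sum_{t=1}^T\frac1n\sum_{i=1}^n\big(f_{i,t}(x)+\phi_i(y_i)\big)
\quad\text{s.t.}\quad A_ix+B_iy_i=c_i,\quad i=1,\dots,n. \tag{1}
$$

They proved an $O(\sqrt T)$ bound on the *social regret*, the largest regret among the agents; see also [5]. Their coefficient grows with $\sqrt n/(1-\sigma_2(P))$, where $P$ is the averaging matrix, and is quadratic in a condition measure $\zeta$ of the constraints. They left open which networks are favorable. An upper bound for one algorithm cannot settle this, or show that conditioning has to matter at all. A single learner who knows the static cost pays nothing for it in the leading term [6].

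The online and static parts of (1) have been studied separately. Without the static part, Wan *et al.* [7] obtained regret $\tilde O((1-\sigma_2(P))^{-1/4}\sqrt T)$ and a nearly matching lower bound on cycles. Yang *et al.* [8] extended this to compressed messages. Without the online part, Arjevani and Shamir [9] and Scaman *et al.* [10] bounded the number of communication rounds, and Yarmoshik *et al.* [11] treated private affine constraints. Their multi-round lower bounds restrict the operations available to the agents. Their spectral bounds are shown to be tight on particular graphs.

We solve the combined problem on every fixed connected undirected graph. For $L$-Lipschitz losses on the unit ball, bounded messages, worst-case dimensions and large $T$, the minimax social regret has order

$$
\sqrt{L\,(LD+\zeta W)\,T}.
$$

When $\zeta W/(LD)$ is large, it is asymptotic to $\sqrt{2L\zeta WT}$, including the constant. The condition measure therefore cannot be removed from the leading term, and it enters through its square root. The network quantity that accompanies it is an invariant $W$, which we call the *Markov radius*. It can be much smaller than both $D$ and $(1-\sigma_2(P))^{-1/2}$.

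The extremal problem that defines $W$ drives both proofs. A solution yields hard constraints, and a dual certificate yields the multiplier update of the algorithm. Several ingredients have precedents:

- $W$ is related to the spread constant [12] and to maximum variance unfolding [13].
- Drori and Taylor [14] derive methods from dual certificates. Passivity under delay is familiar from teleoperation [15].
- The lower bound builds on the chain functions of [9], [10], on random embeddings as in [16], and on the principle behind pointer chasing [17].

The invariant is defined in §II and the model in §III. The two bounds are proved in §IV, and §V evaluates $W$ on standard topologies. Open questions appear in §VI and the supporting lemmas in the Appendix.

## II. Background and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. Singular values are denoted $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_{\min}$. For $\varepsilon\le1$, the unit ball of $\mathbb R^d$ contains an $\varepsilon$-net with at most $(3/\varepsilon)^d$ points.

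The graph $\mathcal G$ is connected and undirected, with vertex set $[n]$, $n\ge2$. Its distances are $\ell_{ij}$ and its diameter is $D$.

The *deviation* of points $v=(v_1,\dots,v_n)$ in a Euclidean space is

$$
\operatorname{dev}(v)=\min_c\frac1n\sum_i\|v_i-c\|
=\max\Big\{\frac1n\sum_i\langle a_i,v_i\rangle:\ \|a_i\|\le1,\ \sum_ia_i=0\Big\}. \tag{2}
$$

The second equality is convex duality. A minimizing $c$ is called a *median* and lies in the convex hull of the points. The deviation is a continuous function of the pairwise distances.

Call a real symmetric $n\times n$ polynomial matrix $\Phi(\xi)$ *admissible* if

$$
\deg\Phi_{ij}\le\ell_{ij},\qquad \Phi(1)=\mathbf 1\mathbf 1^\top,\qquad \Phi(\xi)\succeq0\quad(-1\le\xi\le1).
$$

Write

$$
\Phi(\xi)=\mathbf 1\mathbf 1^\top-(1-\xi)Q(\xi), \tag{3}
$$

so that $Q(1)=\Phi'(1)$. For $|\xi|\le1$, the matrix $Q(\xi)$ has zero diagonal and is negative semidefinite on $\mathbf 1^\perp$. By Schoenberg's criterion, every symmetric matrix with these two properties is the matrix of squared distances of $n$ Euclidean points. The **Markov radius** of $\mathcal G$ is

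$$
W=\max\big\{\operatorname{dev}(v):\ \|v_i-v_j\|^2=\Phi'_{ij}(1)\ \text{for all }i,j,\ \ \Phi\text{ admissible}\big\}. \tag{4}
$$

Admissible matrices have unit diagonal, so their entries are bounded by one on $[-1,1]$. They thus form a compact set, and the maximum is attained.

On an edge, $\Phi_{ij}$ is affine, so $\|v_i-v_j\|\le1$. Hence $\|v_i-v_j\|\le\ell_{ij}$ for all pairs, and $W\le D$. The entrywise bound $\Phi_{ij}'(1)\le\ell_{ij}^2$ is Markov's inequality, and (4) measures how large these derivatives can be simultaneously. Proposition 4 shows that $W\ge1/2$.

We also use the matrix Fejér–Riesz theorem [19]. If an $n\times n$ matrix Laurent polynomial of degree at most $D$ is positive semidefinite on $|z|=1$, then it equals $q(z)^*q(z)$ there, for an $n\times n$ matrix polynomial $q$ of degree at most $D$.

## III. Problem Statement

Fix $L>0$ and $\zeta\ge0$, and let $\chi$ be the unit ball of $\mathbb R^d$. An *instance* consists of convex $L$-Lipschitz losses $f_{i,t}:\mathbb R^d\to\mathbb R$ and private data $(\phi_i,A_i,B_i,c_i)$. The local variable $y_i$ ranges over a whole Euclidean space of arbitrary finite dimension. The function $\phi_i$ is convex and $L_\phi$-Lipschitz, the matrix $B_i$ has full row rank, and

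$$
L_\phi\,\sigma_1(A_i)/\sigma_{\min}(B_i)\le\zeta .
$$

This is the condition measure of [1] without its additional factor, the square root of the number of rows of $B_i$.

The cost to agent $i$ of implementing $x$ is

$$
h_i(x)=\min\{\phi_i(y):A_ix+B_iy=c_i\}, \tag{5}
$$

and we assume the minimum is attained. Correcting a residual with the pseudoinverse of $B_i$ gives

$$
h_i(x)\le\phi_i(y)+\frac{L_\phi}{\sigma_{\min}(B_i)}\|A_ix+B_iy-c_i\|\qquad\text{for all }x,y. \tag{6}
$$

In particular, the convex function $h_i$ is $\zeta$-Lipschitz. Put $h=\frac1n\sum_ih_i$ and $f_t=\frac1n\sum_if_{i,t}$.

All agents know $\mathcal G,L,\zeta,d$ and $T$, and each knows its own private data completely. In round $t$, agent $i$ commits to $x_{i,t}\in\chi$, observes $f_{i,t}$, and sends $b$ bits to each neighbor. Messages arrive before the next round. A *protocol* is any collection of measurable rules for these actions, possibly using shared randomness. We fix any message length $b=b(d,T)$ such that

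$$
b\ge6nd\log_2(2T),\qquad \log b=o(d)\ \text{ as }d\to\infty\text{ with }T\text{ fixed}. \tag{7}
$$

### A. Regret for Constrained Optimization

The social regret and its minimax value are

$$
R_T=\max_{j\in[n]}\sum_{t=1}^T(f_t+h)(x_{j,t})-\min_{x\in\chi}\sum_{t=1}^T(f_t+h)(x),
\qquad
\mathcal R_T=\sup_d\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\mathbb E R_T .
$$

For feasible decisions in consensus, $R_T$ coincides with the social regret of [1]. Our upper bound therefore holds for both notions.

For infeasible decisions, [1] charges the residual through a fixed optimal multiplier and a local quadratic penalty. Our lower bound does not concern that surrogate. By (6), it does apply to objective regret plus the cumulative norm of the residuals at $x_{j,t}$, priced at the multiplier bound $L_\phi/\sigma_{\min}(B_i)$.

## IV. Main Result

**Theorem 1.** *In the model of §III, for every connected undirected graph with $n\ge2$, every $L>0$ and $\zeta\ge0$, and every message length satisfying (7),*

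$$
\max\Big\{2L\zeta W-6L^2D,\ \frac{L^2D}{8}\Big\}
\le\liminf_{T\to\infty}\frac{\mathcal R_T^2}{T}
\le\limsup_{T\to\infty}\frac{\mathcal R_T^2}{T}
\le2L\zeta W+6L^2D .
$$

The ratio of the outer expressions is always at most $97$, so the coefficient of $\sqrt T$ is determined within a factor of ten. The ratio tends to one as $\zeta W/(LD)\to\infty$. Theorem 1 follows from Theorems 2 and 3, in which

$$
\gamma_\pm=2\zeta W/L\pm6D .
$$

### A. Upper Bound via Filtered Multipliers

Each agent maintains a proposal $u_{i,t}$ and an exponential average of its proposals. The consensus multiplier is a linear filter applied to the proposals that have had time to arrive. Set $\gamma=\gamma_+$, $T'=T+D$, and

$$
\rho=\frac{\gamma-1}{\gamma+1},\qquad
\tau=\frac1{1-\rho}=\frac{\gamma+1}2,\qquad
\omega=\frac{\zeta W+L(D+\frac12)}{\zeta+L}>W,
$$

$$
\kappa=1+\frac{2D-1}{\tau},\qquad
\beta=\frac{\zeta+L}{2\omega}\sqrt{T'/\gamma},\qquad
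\mu=L\kappa\sqrt{T'/\gamma}.
$$

Lemma 7 supplies $n\times n$ matrices $Y_0,Y_1,\dots$, independent of $d$ and $T$, with

$$
[Y_l]_{ij}=0\ \text{ for }l<\ell_{ij},\qquad [Y_0]_{ii}\ge0,\qquad \sum_l\|Y_l\|<\infty. \tag{8}
$$

They have the following passivity property. For any vectors $u_{i,t}$ that vanish for $t\le0$, define

$$
p_{i,t}=\sum_{l\ge0}\sum_j[Y_l]_{ij}u_{j,t-l},\qquad
\bar u_{i,t}=\rho\bar u_{i,t-1}+(1-\rho)u_{i,t}, \tag{9}
$$

with $\bar u_{i,t}=0$ for $t\le0$, and write $\bar u_t=(\bar u_{i,t})_i$. Then, for every $N$ and $x$,

$$
\sum_{t=1}^N\sum_i\langle p_{i,t},u_{i,t}-x\rangle
\ \ge\ \gamma\sum_{t=1}^N\operatorname{dev}(\bar u_t)^2-\omega^2\|x\|^2. \tag{10}
$$

**Algorithm 1.** Variables with nonpositive time index are zero, and $g_t=\frac1n\sum_ig_{i,t}$. In round $t$, agent $i$ does the following.

1. Play a median $x_t$ of $\bar u_{t-D}$, using a common tie-breaking rule. Choose $y_{i,t}$ attaining $h_i(x_t)$.
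2. Compute $u_{i,t}=\arg\min_{u\in\chi}\{h_i(u)+S_{i,t}(u)\}$, where
$$
S_{i,t}(u)=\Big\langle g_{t-D}+n\beta\sum_{l\ge1}\sum_j[Y_l]_{ij}u_{j,t-l},\,u\Big\rangle
+\frac{n\beta}2[Y_0]_{ii}\|u\|^2+\frac\mu2\|u-\bar u_{i,t-1}\|^2 .
$$
3. Observe $f_{i,t}$ and take $g_{i,t}\in\partial f_{i,t}(x_t)$.
4. Send the pairs $(u_{j,t-\ell_{ij}},\,g_{j,t-\ell_{ij}})$, $j\in[n]$, to all neighbors.

Step 4 delivers the pair $(u_{j,s},g_{j,s})$ to agent $i\ne j$ by the start of round $s+\ell_{ij}$. Together with (8), this shows that every step uses only available information. By (5), step 2 is a proximal problem in $(u,y)$ under the agent's own constraint.

**Theorem 2.** *In every dimension and on every instance, Algorithm 1 maintains exact consensus and feasibility, and*

$$
R_T\le\sqrt{(2L\zeta W+6L^2D)(T+D)}+\zeta\Big(\frac{\zeta W}{L}+10D\Big).
$$

*It can be implemented with messages of $6nd\log_2(2T)$ bits at an additional regret of $O(T^{-1/2})$, with a constant depending only on $\mathcal G,L,\zeta$.*

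*Proof.* Let $x^*$ be a best fixed decision. For the analysis, continue step 2 up to time $T'$, which requires only $g_1,\dots,g_T$. Put $\delta_{i,t}=u_{i,t}-\bar u_{i,t-1}$. Optimality in step 2 gives

$$
h_i(u_{i,t})-h_i(x^*)+\langle g_{t-D}+n\beta p_{i,t}+\mu\delta_{i,t},\ u_{i,t}-x^*\rangle\le0. \tag{11}
$$

Since $\bar u_{i,t}=\bar u_{i,t-1}+\delta_{i,t}/\tau$,

$$
\langle\delta_{i,t},u_{i,t}-x^*\rangle
=\frac{\gamma}{2\tau}\|\delta_{i,t}\|^2+\frac\tau2\big(\|\bar u_{i,t}-x^*\|^2-\|\bar u_{i,t-1}-x^*\|^2\big).
$$

Sum (11) over $t\le T'$, average over $i$, and apply (10). The quantity

$$
F=\frac1n\sum_i\Big(\sum_{t\le T'}\big[h_i(u_{i,t})-h_i(x^*)\big]+\sum_{t\le T}\langle g_t,u_{i,t+D}-x^*\rangle\Big)
$$

then satisfies

$$
F\le\beta\omega^2+\frac{\mu\tau}2-\beta\gamma\sum_{t\le T'}\operatorname{dev}(\bar u_t)^2
-\frac{\mu\gamma}{2\tau n}\sum_i\sum_{t\le T'}\|\delta_{i,t}\|^2. \tag{12}
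$$

We now compare $R_T$ with $F$. Convexity of $f_t$, the Lipschitz bounds and the choice of $x_t$ give

$$
R_T\le\frac1n\sum_i\sum_{t\le T}\big[h_i(\bar u_{i,t-D})-h_i(x^*)+\langle g_t,\bar u_{i,t-D}-x^*\rangle\big]
+(\zeta+L)\sum_{t\le T'}\operatorname{dev}(\bar u_t). \tag{13}
$$

For the static terms, convexity of $h_i$ yields

$$
h_i(\bar u_{i,t})\le h_i(u_{i,t})+(\tau-1)\big[h_i(\bar u_{i,t-1})-h_i(\bar u_{i,t})\big].
$$

The last term telescopes to at most $\zeta\tau$. Changing the index range from $[1-D,T-D]$ to $[1,T']$ involves at most $3D$ terms, each of absolute value at most $2\zeta$. Hence

$$
\sum_{t\le T}\big[h_i(\bar u_{i,t-D})-h_i(x^*)\big]
\le\sum_{t\le T'}\big[h_i(u_{i,t})-h_i(x^*)\big]+\zeta(\tau+6D). \tag{14}
$$

For the online terms, we have $u_{i,t+D}-\bar u_{i,t-D}=\delta_{i,t+D}+\tau^{-1}\sum_{s=t-D+1}^{t+D-1}\delta_{i,s}$. Therefore

$$
\sum_{t\le T}\langle g_t,\bar u_{i,t-D}-u_{i,t+D}\rangle\le L\kappa\sum_{t\le T'}\|\delta_{i,t}\|. \tag{15}
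$$

Combine (12)–(15) and maximize over each $\operatorname{dev}(\bar u_t)$ and each $\|\delta_{i,t}\|$:

$$
\begin{aligned}
R_T-\zeta(\tau+6D)
&\le\beta\omega^2+\frac{T'(\zeta+L)^2}{4\beta\gamma}+\frac{\mu\tau}2+\frac{T'L^2\kappa^2\tau}{2\mu\gamma}\\
&=\big[(\zeta+L)\omega+L\kappa\tau\big]\sqrt{T'/\gamma}.
\end{aligned}
$$

The bracket equals $\zeta W+3LD+L\gamma/2=L\gamma$. Since $\tau+6D\le\zeta W/L+10D$, the regret bound follows.

For finite messages, round each $u_{i,t}$ and each $g_{i,t}/L$ to a fixed $T^{-2}$-net of $\chi$ as soon as it is computed. All agents use the rounded values thereafter. A message then takes $2n\lceil d\log_2(3T^2)\rceil\le6nd\log_2(2T)$ bits.

By (8) and $\beta,\mu=O(\sqrt T)$, the left side of (11) is $O(\sqrt T)$-Lipschitz in $u_{i,t}\in\chi$. Rounding thus adds $O(T^{-3/2})$ to (11). Rounding the subgradients adds at most $2L/T$ to (13). All other steps hold for arbitrary sequences in $\chi$. ∎

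### B. Lower Bound via Hidden Constraint Chains

In the hard instance, every loss rewards movement along known directions. The constraints cancel this reward unless the decision also moves along directions that the network has not yet identified. Lemma 8 builds this geometry from an extremal matrix in (4). Lemma 9 shows that bounded messages cannot reveal the directions early.

**Theorem 3.** *Under (7), $\liminf_{T\to\infty}\mathcal R_T/\sqrt T\ge L\sqrt{\max\{\gamma_-,D/8\}}$. When $\gamma_->0$, the bound $L\sqrt{\gamma_-}$ holds even if all agents observe the same linear losses and only the matrices $B_i$ are private.*

*Proof.* **The diameter term.** This is the standard delay argument [18], [7]. Let $k=\lceil D/2\rceil$. At least half of the agents are at distance at least $k$ from one endpoint $j$ of a diameter. Take $h=0$ and $d=\lfloor T/k\rfloor$.

During the $s$th block of $k$ rounds, $s\le d$, give those agents the loss $\epsilon_sL\langle\mathbf e_s,x\rangle$, where the $\epsilon_s$ are independent uniform signs. All other losses are zero. Agent $j$ cannot learn a sign during its block, so its expected cost is zero. The best fixed point has cost at most $-\frac12Lk\sqrt d$. This gives the coefficient $\frac12L\sqrt k\ge L\sqrt{D/8}$.

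**The hard instance.** Assume $\gamma_->0$ and fix $T\ge2$. Take $\mathcal H,Z,e_{i,s},g,\lambda_i,r$ from Lemma 8. Let $U$ be a centered $\mathbb R^d$-valued Gaussian process indexed linearly by $\mathcal H$, with

$$
\mathbb E\,(Uv)(Uv')^\top=\langle v,v'\rangle I/d .
$$

Orthogonal subspaces have independent images under $U$. Set

$$
N=nb+\lceil d\log_2(3d)\rceil,\qquad m=N^2 .
$$

Then $\log m=o(d)$.

Agent $i$ receives a matrix $E_i$ whose columns form $T$ lists of length $m$. In list $s$, the vector $Ue_{i,s}$ is *planted* at a uniformly random position. All other columns are $\mathcal N(0,I/d)$ vectors. These columns and the positions are mutually independent and independent of $U$. Define

$$
A_i=I,\qquad B_i=-\Big[\,I\ \ \ \frac{T^2}{\sqrt{Tm}}E_i\Big],\qquad c_i=0,\qquad
\phi_i(y',y'')=\zeta\max\Big\{\|y'\|,\frac{\|y''\|_1}{\sqrt{Tm}}\Big\}.
$$

The function $\phi_i$ is coercive and $\zeta$-Lipschitz, and $\sigma_{\min}(B_i)\ge1$. These data therefore satisfy §III, with

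$$
h_i(x)=\zeta\min_c\max\big\{\|x-E_ic\|,\ \|c\|_1/T^2\big\}. \tag{16}
$$

All agents receive the loss $f_{i,t}(x)=\langle G_t,x\rangle$, where $G_t$ is the projection of $UZ^tg$ onto the ball of radius $L$.

Fix a deterministic protocol. Write $o_d(1)$ for a quantity that tends to zero in probability as $d\to\infty$, with $T$ fixed, uniformly over protocols. For fixed $v,v'$, we have $\langle Uv,Uv'\rangle=\langle v,v'\rangle+o_d(1)$. In particular, $\|G_t-UZ^tg\|=o_d(1)$.

**Cost of the protocol.** Let $\lambda=UZ^t\lambda_i$. By Lemma 8(b), $\|\lambda\|\le\zeta+o_d(1)$, and each column of $E_i$ is an $\mathcal N(0,I/d)$ vector independent of $\lambda$. Since $\log(Tm)=o(d)$, a Gaussian tail bound and a union bound give $\|E_i^\top\lambda\|_\infty=o_d(1)$.

Write $x=(x-E_ic)+E_ic$ with $c$ optimal in (16). Then

$$
\langle\lambda,x\rangle\le\big(\|\lambda\|+T^2\|E_i^\top\lambda\|_\infty\big)\frac{h_i(x)}{\zeta}\le h_i(x)+o_d(1)
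$$

uniformly on $\chi$, where $0\le h_i\le\zeta$. Average over $i$ and recall that $r=g+\frac1n\sum_i\lambda_i$. For every $j$ and $t$,

$$
(f_t+h)(x_{j,t})\ge\langle UZ^tr,x_{j,t}\rangle-o_d(1)\ge-o_d(1), \tag{17}
$$

where the last step is Lemma 9.

**Cost of a fixed decision.** Let $\varphi_s=\min\{1,\,s/\sqrt T,\,(T+1-s)/\sqrt T\}$ for $1\le s\le T$, and $\varphi_s=0$ otherwise. Put

$$
\theta_i=T^{-1/2}\sum_s\varphi_se_{i,s},\qquad x^\circ=U\theta_1 .
$$

Since $\|\theta_1\|<1$, we have $x^\circ\in\chi$ with probability tending to one.

The bound $\sum_s(\varphi_s-\varphi_{s-1})^2\le2/\sqrt T$ and Lemma 8(a) give $\|\theta_i-\theta_1\|=O(T^{-3/4})$. Moreover, $U\theta_i=E_ic$ for some $c$ with $\|c\|_1\le\sqrt T$. By (16),

$$
T\,h(x^\circ)\le O(T^{1/4})+o_d(1). \tag{18}
$$

For the online part,

$$
\sum_{t\le T}f_t(x^\circ)=\sqrt T\sum_{l\in\mathbb Z}\langle g,e_{1,l}\rangle\Big(\frac1T\sum_{t\le T}\varphi_{t+l}\Big)+o_d(1). \tag{19}
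$$

Each parenthesis lies in $[0,1]$ and tends to one as $T\to\infty$. By Lemma 8(d) and dominated convergence, the sum over $l$ tends to $-L\sqrt{\gamma_-}$.

Equations (17)–(19) give $R_T\ge(1-\varepsilon_T)L\sqrt{\gamma_-T}-o_d(1)$, where $\varepsilon_T\to0$ is deterministic and independent of the protocol. Since $|R_T|\le2(L+\zeta)T$, this bound passes to expectations as $d\to\infty$. A randomized protocol is a mixture of deterministic ones, and a supremum over instances is at least an average. ∎

The two theorems show that the private constraints act like a feedback delay of about $2\zeta W/L$ rounds. The algorithm matches this by averaging over $\tau\approx\zeta W/L$ rounds.

## V. Example - Ranking Network Topologies

The simulations in [1] compare six topologies and relate their performance to $\sigma_2(P)$. In the ill-conditioned limit of Theorem 1, the best achievable regret is instead ordered by $W$.

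**Proposition 4.** *Let $v_i$ be integers with $|v_i-v_j|\le\ell_{ij}$. Let $P$ be doubly stochastic, with off-diagonal entries supported on the edges. Then*

$$
\max\Big\{\frac12,\operatorname{dev}(v)\Big\}\le W\le
\min\Big\{\min_j\frac1n\sum_i\ell_{ij},\ \frac1{\sqrt{2(1-\sigma_2(P))}}\Big\}.
$$

*Moreover, $W$ takes the following values.*

| Graph | $W$ |
|---|---|
| Complete graph | $1/2$ |
| Star | $1-1/n$ |
| Regular expander | $\Theta(1)$ |
| Cube, $n=2^k$ | $\sqrt k/2$ |
| Cycle | $\Theta(n)$ |
| Path | $\lfloor n^2/4\rfloor/n$ |

*Proof.* The matrix defined by $\Phi_{ij}(\cos\vartheta)=\cos((v_i-v_j)\vartheta)$ is admissible, and $\Phi'_{ij}(1)=(v_i-v_j)^2$. Hence $W\ge\operatorname{dev}(v)$.

The admissible matrices of degree at most one are $\frac{1+\xi}2\mathbf 1\mathbf 1^\top+\frac{1-\xi}2C$, where $C$ is the Gram matrix of unit vectors $a_i$. The associated points are $a_i/2$. Their deviation is at most $1/2$, with equality when $\sum_ia_i=0$. This proves $W\ge1/2$, with equality on the complete graph.

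Now let $v$ be a configuration in (4), centered at its mean. Taking $c=v_j$ in (2) gives the first upper bound. The second follows from

$$
n\ge\sum_{i,j}P_{ij}\|v_i-v_j\|^2\ge2(1-\sigma_2(P))\sum_i\|v_i\|^2\ge2n(1-\sigma_2(P))\operatorname{dev}(v)^2 .
$$

This settles expanders. For symmetric $P$, the same calculation holds with the second largest eigenvalue in place of $\sigma_2$. Simple random walk on the cube has second eigenvalue $1-2/k$, so $W\le\sqrt k/2$. Equality is attained by $\Phi_{ij}=\xi^{\ell_{ij}}$, a Kronecker power of a positive semidefinite $2\times2$ matrix, whose points are $\{0,1\}^k$.

On the path, $v_i=i$ attains the first upper bound. On the star, it is attained by assigning $0$ to the center and splitting the leaves as evenly as possible between $\pm1$. On the cycle, the distance from a fixed vertex has deviation $\Theta(n)$. ∎

Every doubly stochastic matrix on a star has $1-\sigma_2(P)=O(1/n)$, because some leaf has $1-P_{ii}\le1/(n-1)$. Nevertheless, as $\zeta/L\to\infty$, the regret coefficient of the star is within a factor $\sqrt2$ of that of the complete graph. In this limit the star is better than every cube with at least 16 vertices.

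## VI. Conclusion

With bounded messages and worst-case dimensions, the minimax social regret for (1) on a fixed connected undirected graph has order $\sqrt{L(LD+\zeta W)T}$ for large $T$. Its coefficient is asymptotic to $\sqrt{2L\zeta W}$ as the constraints become ill-conditioned. The diameter measures the cost of sharing the online losses, and the Markov radius measures the cost of reconciling the private constraints.

The lower bound uses a dimension that is large compared with $T$, and constraint matrices too large to transmit. It makes no claim about fixed dimension. The algorithm knows the graph and relays $2n$ vectors per link, including primal proposals. We do not know whether a constant number of vectors attains the same leading constant, or what replaces $W$ on directed and time-varying networks.

## VII. Appendix

**Lemma 5.** *Let $\Phi$ be admissible, with $Q$ as in (3), and let $|\xi_0|\le1$. Points with squared distances $Q(\xi_0)$ have deviation at most $W$.*

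*Proof.* For $|\xi|\le1$, put $\xi'=-1+(1+\xi_0)(1+\xi)/2\in[-1,\xi]$. The matrix $\mathbf 1\mathbf 1^\top-(1-\xi)Q(\xi')$ is a convex combination of $\mathbf 1\mathbf 1^\top$ and $\Phi(\xi')$. As a polynomial in $\xi$, it obeys the degree bounds, so it is admissible. Its derivative at $1$ is $Q(\xi_0)$. ∎

For a symmetric matrix $\Lambda$ with $\Lambda\mathbf 1=0$, write

$$
\mathcal E_\Lambda(v)=\sum_{i,j}\Lambda_{ij}\langle v_i,v_j\rangle=-\frac12\sum_{i,j}\Lambda_{ij}\|v_i-v_j\|^2 .
$$

Let $\mathcal C$ be the convex set of such matrices for which $\mathcal E_\Lambda(v)\ge\operatorname{dev}(v)^2$ for every Euclidean configuration $v$. Its members are positive semidefinite.

**Lemma 6.** *For every $\omega>W$, there are $\Lambda\in\mathcal C$ and finitely many pairs $(\xi_k,w_k)\in(-1,1)\times\mathbb R^n$ such that*

$$
\Lambda_{ij}+\sum_k\xi_k^{\,l}\,[w_k]_i[w_k]_j=0\quad(0\le l<\ell_{ij}),
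\qquad
\sum_k\frac{(\mathbf 1^\top w_k)^2}{1-\xi_k}\le2\omega^2. \tag{20}
$$

*Proof.* For weights $\alpha_i>0$ with mean one, the quadratic form $\min_c\frac1n\sum_i\|v_i-c\|^2/\alpha_i$ comes from a member of $\mathcal C$, by Cauchy–Schwarz. Given $v$ with median $c$, choose $\alpha_i$ proportional to $\|v_i-c\|+\varepsilon$ and let $\varepsilon\to0$. This shows that

$$
\inf_{\Lambda\in\mathcal C}\mathcal E_\Lambda(v)=\operatorname{dev}(v)^2. \tag{21}
$$

Let $\mathcal V$ be the finite-dimensional space of symmetric polynomial matrices $Q$ with zero diagonal and $\deg Q_{ij}<\ell_{ij}$. Consider the linear inequalities

$$
w^\top Q(\xi)w\le\frac{(\mathbf 1^\top w)^2}{1-\xi}\quad(w\in\mathbb R^n,\ |\xi|<1),
\qquad
\operatorname{tr}(\Lambda Q(1))\le-2\omega^2\quad(\Lambda\in\mathcal C).
$$

The first family says that (3) is admissible. By (21), the second then says that the associated points have deviation at least $\omega$. The system therefore has no solution in $\mathcal V$.

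The inequalities with $w=\mathbf e_i\pm\mathbf e_j$ at $D$ distinct values of $\xi$ already define a compact subset of $\mathcal V$. Hence some finite subsystem has no solution. By Farkas' lemma, a nonnegative combination of its inequalities has identically zero left side and negative right side.

The multipliers of the second family cannot all vanish, because the first family has nonnegative right sides. Normalize their sum to one, and let $\Lambda$ be the resulting convex combination. Absorb the other multipliers into the vectors $w_k$. The right side gives the inequality in (20). Evaluating the left side at $Q=\xi^l(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)$ gives the identities. ∎

**Lemma 7.** *Let $\omega>W$, $\gamma\ge1$ and $\rho=(\gamma-1)/(\gamma+1)$. With the data of Lemma 6, define*

$$
H_\xi(z)=\frac{(1-z)(1+\rho z)}{1-(1+\rho)\xi z+\rho z^2},
\qquad
\sum_{l\ge0}Y_lz^l=H_1(z)\Lambda+\sum_kH_{\xi_k}(z)\,w_kw_k^\top .
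$$

*Then (8) and (10) hold.*

*Proof.* The coefficient of $z^l$ in $H_\xi$ is a polynomial in $\xi$ of degree at most $l$. Thus (20) gives $[Y_l]_{ij}=0$ for $l<\ell_{ij}$. Also, $Y_0=\Lambda+\sum_kw_kw_k^\top\succeq0$.

We have $H_1=(1+\rho z)/(1-\rho z)$. For $|\xi|<1$ and $0\le\rho<1$, the denominator of $H_\xi$ has no zero in the closed unit disc. The matrices $Y_l$ therefore decay geometrically, which completes (8).

To prove (10), we bound the contribution of each term of the filter. Let $\tau=1/(1-\rho)$, so that $u_t=\tau(\bar u_t-\rho\bar u_{t-1})$. The first term has output $\tau\Lambda(\bar u_t+\rho\bar u_{t-1})$. Since $\Lambda\mathbf 1=0$, its contribution is

$$
\tau^2\sum_{t\le N}\big[\mathcal E_\Lambda(\bar u_t)-\rho^2\mathcal E_\Lambda(\bar u_{t-1})\big]
\ge\tau^2(1-\rho^2)\sum_{t\le N}\mathcal E_\Lambda(\bar u_t)
\ge\gamma\sum_{t\le N}\operatorname{dev}(\bar u_t)^2 .
$$

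For a term $(\xi,w)$, let $a_t=\sum_i[w]_iu_{i,t}$. Solve $s_t-(1+\rho)\xi s_{t-1}+\rho s_{t-2}=a_t$ with zero initial values, and set $\alpha_t=s_t-s_{t-1}$ and $\eta_t=s_t+\rho s_{t-1}$. The output $o_t$ of $H_\xi$ and its input satisfy

$$
o_t=\alpha_t+\rho\alpha_{t-1}=\eta_t-\eta_{t-1},\qquad
a_t=\frac{1+\xi}2(\alpha_t-\rho\alpha_{t-1})+\frac{1-\xi}2(\eta_t+\eta_{t-1}).
$$

Consequently,

$$
\langle o_t,a_t\rangle=\frac{1+\xi}2\big(\|\alpha_t\|^2-\rho^2\|\alpha_{t-1}\|^2\big)
+\frac{1-\xi}2\big(\|\eta_t\|^2-\|\eta_{t-1}\|^2\big).
$$

The contribution of this term is therefore

$$
\sum_{t\le N}\langle o_t,a_t-(\mathbf 1^\top w)x\rangle
\ge\frac{1-\xi}2\|\eta_N\|^2-(\mathbf 1^\top w)\langle\eta_N,x\rangle
\ge-\frac{(\mathbf 1^\top w)^2}{2(1-\xi)}\|x\|^2 .
$$

Summing over $k$ and using (20) proves (10). ∎

**Lemma 8.** *Suppose $\gamma_->0$. There are a real separable Hilbert space $\mathcal H$, a unitary operator $Z$, unit vectors $e_{i,s}=Z^se_{i,0}$ for $i\in[n]$, $s\in\mathbb Z$, and vectors $g,\lambda_1,\dots,\lambda_n$ with the following properties.*

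*(a) $\langle e_{i,s},e_{j,t}\rangle=0$ if $|s-t|>\ell_{ij}$. For finitely supported real $\varphi$ and a constant $C$ depending only on $\mathcal G$,*
$$
\Big\|\sum_s\varphi_s(e_{i,s}-e_{j,s})\Big\|^2\le C\sum_s(\varphi_s-\varphi_{s-1})^2 .
$$

*(b) $\|g\|\le L$, $\|\lambda_i\|\le\zeta$, and $\lambda_i\perp e_{i,s}$ for all $s$.*

*(c) The vector $g$ lies in the closed span of the $e_{i,s}$ with $s\le-D$. The vector $r=g+\frac1n\sum_i\lambda_i$ lies in the span of those with $s\ge D+1$.*

*(d) The series $\sum_s\langle g,e_{1,s}\rangle$ converges absolutely to $-L\sqrt{\gamma_-}$.*

*Proof.* **The chain.** Let $\Phi$ attain (4), and apply the Fejér–Riesz theorem to $\Phi((z+z^{-1})/2)$. This Laurent polynomial has real coefficients, so we may stack the real and imaginary parts of the coefficients of its factor. We obtain polynomials $q_i$ of degree at most $D$, with coefficients in $\mathbb R^{2n}$, such that

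$$
q_i(z^{-1})^\top q_j(z)=\Phi_{ij}\big((z+z^{-1})/2\big). \tag{22}
$$

On the unit circle this gives

$$
\|q_i(z)\|=1,\qquad \|q_i(z)-q_j(z)\|^2=|1-z|^2\,Q_{ij}(\operatorname{Re}z). \tag{23}
$$

Let $\mathcal H$ be the space of Laurent series with square-summable coefficients in $\mathbb R^{2n}$, regarded as functions on the circle. Let $Z$ be multiplication by $z$, and put $e_{i,s}=z^sq_i$. Property (a) follows from (22), (23) and Parseval's identity.

**The direction of the multipliers.** By (23), all $q_i(1)$ equal one unit vector $q_0$, and the points $v_i=q_i'(1)$ have squared distances $Q(1)$. Thus $\operatorname{dev}(v)=W$. Differentiating (22) at $z=1$ shows that $\langle q_0,v_i\rangle$ does not depend on $i$. Projecting a maximizer in (2) onto $q_0^\perp$ therefore gives vectors with

$$
\|a_i\|\le1,\qquad \sum_ia_i=0,\qquad a_i\perp q_0,\qquad \frac1n\sum_i\langle a_i,v_i\rangle=W .
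$$

On the circle, write $q_i(z)^*a_i=(z^{-1}-1)\eta_i(z)$. Here $\eta_i$ is a real polynomial in $z^{-1}$ of degree less than $D$, and $\eta_i(1)=\langle v_i,a_i\rangle$. Define

$$
\Gamma=\frac1n\sum_i\eta_iq_i,\qquad\text{so that}\qquad \Gamma(1)=Wq_0 .
$$

We claim that $\|\Gamma(z)\|\le W$ on the circle. Fix $z\ne1$. Let $c$ be a median of the points $q_i(z)$, and let $\Pi$ be the orthogonal projection onto a complex line through $0$ and $c$. The norm of $q_iq_i^*-\Pi$ equals the distance from $q_i$ to this line, which is at most $\|q_i-c\|$. Using $\sum_ia_i=0$, then (23) and Lemma 5, we get

$$
|1-z|\,\|\Gamma(z)\|=\Big\|\frac1n\sum_i(q_iq_i^*-\Pi)a_i\Big\|
\le\operatorname{dev}\big(q_1(z),\dots,q_n(z)\big)\le|1-z|\,W .
$$

**Their amplitude.** In this proof put $\gamma=\gamma_-$, $\rho=(\gamma-1)/(\gamma+1)\in(-1,1)$ and $\alpha=L\sqrt\gamma/W$. Define

$$
\psi=\alpha\Big(\sum_{s=1-D}^{2D}z^s+\sum_{k\ge1}\rho^kz^{1-D-k}\Big),\qquad
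\psi^-=\alpha(1-\rho)\sum_{k\ge0}\rho^kz^{-D-k}.
$$

Direct calculation gives

$$
(z^{-1}-1)\psi=\psi^--\alpha z^{2D},\qquad \psi^-(1)=\alpha,\qquad \|\psi^-\|^2=\alpha^2/\gamma,
$$

$$
\|\psi\|^2=\frac{L^2}{W^2}\Big(3D\gamma+\frac{(\gamma-1)^2}4\Big)
\le\frac{L^2}{W^2}\Big(\frac\gamma2+3D\Big)^2=\zeta^2 .
$$

Set

$$
\lambda_i=\psi\,(q_iq_i^*-I)a_i,\qquad g=-\psi^-\Gamma .
$$

At each point of the circle, $\lambda_i$ is orthogonal to $q_i$ and has norm at most $|\psi|$. Also, $\|g\|\le W\|\psi^-\|=L$. This proves (b).

Next, $\frac1n\sum_i\lambda_i=(z^{-1}-1)\psi\Gamma$, so $r=-\alpha z^{2D}\Gamma$. Since $\Gamma$ is a combination of the $e_{i,s}$ with $1-D\le s\le0$, property (c) follows.

Finally, $\langle g,e_{1,s}\rangle$ is the $s$th Laurent coefficient of $q_1^*g$. These coefficients decay geometrically, and their sum is $q_0^\top g(1)=-\alpha W=-L\sqrt\gamma$. This proves (d). ∎

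**Lemma 9.** *On the random instance of §IV-B, every deterministic protocol satisfies $\langle UZ^tr,x_{j,t}\rangle=o_d(1)$ for all $j\in[n]$ and $t\le T$.*

*Proof.* Let $\mathcal K_{i,t}$ be the closed span of $\{e_{j,s}:j\in[n],\ s\le t-\ell_{ij}\}$. Lemma 8(a),(c) and the triangle inequality give three facts:

- $\mathcal K_{i,t}$ contains $e_{i,s}$ and $Z^sg$ for all $s\le t$.
- $\mathcal K_{i,t}$ contains $\mathcal K_{j,s}$ whenever $\ell_{ij}\le1$ and $s<t$.
- $\mathcal K_{i,t}$ is orthogonal to $Z^tr$ and to every $e_{i,s}$ with $s>t$.

**The real process.** The *record* of agent $i$ in round $t$ consists of its outgoing messages and its decision rounded to a fixed $1/d$-net of $\chi$. It takes at most $2^N$ values. Order the records by round and then by agent.

Given $U$, let $\nu_i^t$ be the law of a matrix built like $E_i$, except that only the first $t$ lists contain planted vectors and the remaining lists are pure noise. The true conditional law of $E_i$ is $\nu_i^T$.

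At step $(i,t)$, let $\mathcal A$ be the set of matrices with which agent $i$ would have produced its earlier records, given the losses and its neighbors' earlier records. Partition $\mathcal A$ into sets $\mathcal A_k$ according to the record $k$ that the agent would produce next. These sets depend only on $G_1,\dots,G_t$ and on the records of $i$ and its neighbors before round $t$.

Given $U$, the matrices $E_1,\dots,E_n$ are independent, and fixing the preceding records restricts them to a product set. Hence the next record is $k$ with conditional probability $\nu_i^T(\mathcal A_k)/\nu_i^T(\mathcal A)$.

**The idealized process.** Using the same $U$, generate records with the probabilities $\nu_i^t(\mathcal A_k)/\nu_i^t(\mathcal A)$ instead. Use a fixed record if the denominator vanishes.

By induction and the first two facts, the sets $\mathcal A_k$ and the record at $(i,t)$ depend only on the restriction of $U$ to $\mathcal K_{i,t}$ and on sampling randomness independent of $U$. By the third fact, the rounded decision $\tilde x_{j,t}$ in this process is independent of $UZ^tr$. Thus

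$$
\mathbb E\langle UZ^tr,\tilde x_{j,t}\rangle^2\le\|r\|^2/d .
$$

Rounding changes the inner product by $o_d(1)$. It remains to couple the two processes so that they agree with probability tending to one.

**One step.** In the idealized process, condition on the sampling randomness and on the restriction of $U$ to $\mathcal K_{i,t}$. This fixes $\nu_i^t$ and the sets $\mathcal A_k$. The vectors $a=(Ue_{i,s})_{t<s\le T}$ remain independent $\mathcal N(0,I/d)$ vectors. We claim that every fixed set $\mathcal B$, with $\nu=\nu_i^t(\mathcal B)$, satisfies

$$
\mathbb E_a\big|\nu_i^T(\mathcal B)-\nu\big|\le\nu\sqrt{2\ln(1/\nu)/m}, \tag{24}
$$

where the right side is read as zero if $\nu=0$. The cases $t=T$ and $\nu=0$ are immediate, the latter because $\mathbb E_a\nu_i^T(\mathcal B)=\nu$.

Otherwise, let $J\in\mathbb Z_m^{T-t}$ select one position in each list after the $t$th. Let $F_J(a)$ be the $\nu_i^t$-probability of $\mathcal B$ when the columns at $J$ are set to $a$. Then $\nu_i^T(\mathcal B)$ is the average of $F_J(a)$ over $J$.

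The function $F_J/\nu$ is the density of the columns at $J$ under $\nu_i^t(\cdot\mid\mathcal B)$, relative to their Gaussian law. Let $I_J$ be the corresponding relative entropy. The $m$ simultaneous cyclic shifts of $J$ select disjoint groups of columns, which are independent under $\nu_i^t$. Relative entropy is superadditive with respect to a product measure. Hence these $m$ entropies sum to at most the relative entropy of $\nu_i^t(\cdot\mid\mathcal B)$ with respect to $\nu_i^t$, which is $\ln(1/\nu)$.

The average of $I_J$ is therefore at most $\ln(1/\nu)/m$. Pinsker's inequality gives $\mathbb E_a|F_J/\nu-1|\le\sqrt{2I_J}$. Averaging over $J$ proves (24).

The total variation distance between the two laws of the next record is at most

$$
\frac{1}{\nu_i^t(\mathcal A)}\sum_k\big|\nu_i^T(\mathcal A_k)-\nu_i^t(\mathcal A_k)\big| .
$$

Call the step *good* if $\nu_i^t(\mathcal A)\ge2^{-nTN}/m$. Apply (24) to each $\mathcal A_k$, then use Jensen's inequality and the bound $N$ on the entropy of a record. At a good step, the conditional expectation of the distance is at most

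$$
\sqrt{2\big((nT+1)N+\ln m\big)/m}. \tag{25}
$$

**Bad steps.** Fix an array of possible records for the rounds before $t$. Given $U$, the real process produces it with probability at most $\nu_i^T(\mathcal A)$. For this fixed array, $\mathcal A$ depends on $U$ only through its restriction to $\mathcal K_{i,t}$. The conditional expectation of $\nu_i^T(\mathcal A)$, given that restriction, is $\nu_i^t(\mathcal A)$.

Thus the probability that this array occurs and step $(i,t)$ is bad is at most $2^{-nTN}/m$. There are at most $2^{nTN}$ arrays, so each step of the real process is bad with probability at most $1/m$.

**Coupling.** Couple the next records optimally for as long as the histories agree. A first disagreement at a bad step is bounded using the real process. A first disagreement at a good step is bounded by (25), using the idealized process. The total probability of disagreement is at most

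$$
nT\Big(\frac1m+\sqrt{2\big((nT+1)N+\ln m\big)/m}\Big).
$$

This tends to zero, uniformly over protocols, because $m=N^2$ and $N\ge d$. ∎
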